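\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{The Empirical BLUP Beats Least Squares with a Fixed Number of Clusters and Any Number of Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the empirical best linear unbiased predictor (EBLUP) in Gaussian linear mixed-effects models with independent random effects, whose variances are estimated by restricted maximum likelihood (REML). We prove that there is an absolute number of clusters beyond which the EBLUP has smaller prediction risk than least squares, for all values of the parameters. The result holds in finite samples under two rank conditions. The threshold does not depend on the cluster sizes, the correlations among covariates, or the number of random effects. With $m$ clusters, estimating the variances forfeits at most a fraction $C(\log m)^2/m$ of the gain available when they are known, and this is optimal up to the logarithm. The proof shows that REML tracks the realized variances of the unobserved effects, which also gives a finite-sample coverage bound for chi-square intervals. No such threshold exists for maximum likelihood with an intercept, or for an unstructured random-effects covariance.
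\end{abstract}

\section{Introduction}

A main reason for fitting a mixed-effects model is to borrow strength across clusters. When the variances are known, the best linear unbiased predictor (BLUP) improves on the least squares (LS) predictor, which treats every effect as fixed~\cite{Robinson}. In applications the variances are replaced by maximum likelihood (ML) or restricted ML (REML) estimates. With few clusters these estimates are inconsistent, and it is unclear whether the resulting empirical BLUP (EBLUP) is still an improvement.

Most answers are approximations for a large number $m$ of clusters; see Kackar and Harville~\cite{KH}, Prasad and Rao~\cite{PR}, and Das et al.~\cite{DJR}. Exact comparisons are available for balanced one-way data, where the EBLUP is a James--Stein rule; see Efron and Morris~\cite{EM73} and Peixoto and Harville~\cite{PH}. For one variance component and unequal sampling variances, Brown et al.~\cite{BNX} and Maruyama et al.~\cite{MBG} prove that certain other shrinkage rules beat LS. Tan~\cite{Tan} observes that the likelihood-based rule need not beat LS conditionally on the effects. Bellec and Yang~\cite{BY} give an additive, design-free risk bound for an aggregate of ridge predictors. Finite-sample theory for the likelihood has been developed by Dicker and Erdogdu~\cite{DE} and by Ekvall and Bottai~\cite{EB}, with bounds that depend on the design.

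Our starting point is the work of Chang et al.~\cite{CHI}, who fix $m$ and let the cluster sizes diverge. For asymptotically orthogonal covariates, they show that the ML estimator of a random-effects variance follows the mean square of the realized effects. They also compare the EBLUP with LS for one random effect, equal cluster sizes and no fixed effects. For $m>4$, the leading term of the improvement has mean $(m-4)/(m-2)$ times the gain of the BLUP. This suggests that a fixed number of clusters may be enough in general.

We prove that it is. There is an absolute constant $m_0$ such that the REML-based EBLUP beats LS whenever $m\geq m_0$. No limit is taken. The data may be arbitrarily unbalanced, the covariates may be nearly collinear, and the number $q$ of random effects may be arbitrarily large. We are not aware of an earlier result of this kind for the REML-based predictor, even for $q=1$. The theorem does not identify the smallest $m_0$.

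The difficulty is that the gain of the BLUP can be arbitrarily small, while $q$ variances are estimated, none of them consistently. An argument that pays a constant per parameter cannot succeed. We therefore condition on the realized variances and bound only the distance from them to the REML estimates. This distance turns out to be a small multiple of the gain itself.

Section~\ref{sec:model} sets up the model and the conditions. Section~\ref{sec:main} contains the results, Section~\ref{sec:ex} gives examples that mark their limits, and Section~\ref{sec:disc} lists remaining questions. Proofs of the theorems are in the appendices.

\section{Linear Mixed-Effects Models}\label{sec:model}

Let $y\in\mathbb R^N$ satisfy
\begin{equation}\label{model}
y=\mu+\epsilon,\qquad \mu=X\beta+\sum_{k=1}^q Z_kb_k,
\end{equation}
where $b_k\sim N(0,\sigma_k^2I)$ and $\epsilon\sim N(0,v^2I_N)$ are independent, $\sigma_k^2\ge0$, $v^2>0$, and $X$ has rank $p$. For clustered data, $Z_k$ has one column per cluster, holding the values of the $k$th random-effects covariate in that cluster. Define
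\[
m_k=\rank(X,Z_k)-p,\quad m=\min_k m_k,\quad r=\sum_k m_k,\quad \nu=N-\rank(X,Z_1,\dots,Z_q).
\]
We impose two conditions.
\begin{enumerate}
\item[(A1)] $\rank(X,Z_1,\dots,Z_q)=p+r$.
\item[(A2)] Either $v^2$ is known, or $\nu\geq r$.
\end{enumerate}

Condition (A1) excludes only exact collinearity between different random effects after adjustment for $X$. If $(X,Z_1,\dots,Z_q)$ has full column rank, it holds and $m$ is the number of clusters. It also holds if the only linear dependence is that each random-effects covariate appears in $X$, and then $m$ is the number of clusters minus one. Condition (A2) holds if $N\ge p+2r$.

Let the columns of $(O_1,O_2)$ be an orthonormal basis of the orthogonal complement of the columns of $X$, where $O_2$ has $\nu$ columns and $O_2'Z_k=0$ for all $k$. Write $O_1'Z_k=W_kU_k'$, where $U_k$ has $m_k$ orthonormal columns. By (A1), $W=(W_1,\dots,W_q)$ is a nonsingular $r\times r$ matrix. Put
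\[
w=O_1'y,\qquad s^2=\|O_2'y\|^2/\nu,\qquad \Sigma(t,\theta)=tI_r+\sum_k\theta_kW_kW_k'.
\]
Then $w\sim N(0,\Sigma(v^2,\sigma^2))$, where $\sigma^2=(\sigma_k^2)$, and $w$ is independent of $O_2'y$. Let
\[
L(A)=w'A^{-1}w+\log\det A,\qquad \varphi(x)=x-1-\log x .
\]
The REML estimator $(\hat v^2,\hat\sigma^2)$ is any measurable function of $(w,O_2'y)$ that globally minimizes
\begin{equation}\label{reml}
L\{\Sigma(t,\theta)\}+\nu\varphi(s^2/t),\qquad t>0,\ \theta\in[0,\infty)^q .
\end{equation}
A minimizer exists almost surely. If $v^2$ is known, we set $t=v^2$ and drop the second term. For $p=0$, REML and ML coincide.

The LS predictor of $\mu$ is $\hat\mu_{\rm LS}=y-O_2O_2'y$. Set
\[
\hat\mu(t,\theta)=\hat\mu_{\rm LS}-tO_1\Sigma(t,\theta)^{-1}w .
\]
The BLUP is $\hat\mu_{\rm B}=\hat\mu(v^2,\sigma^2)$ and the EBLUP is $\hat\mu_{\rm E}=\hat\mu(\hat v^2,\hat\sigma^2)$. We use the risk $R(\hat\mu)=\E\|\hat\mu-\mu\|^2$, which corresponds to the loss in~\cite{CHI}. Since $y-\hat\mu_{\rm B}=\E(\epsilon\mid w,O_2'y)$,
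\begin{equation}\label{pyth}
R(\hat\mu_{\rm E})-R(\hat\mu_{\rm B})=\E\|\hat\mu_{\rm E}-\hat\mu_{\rm B}\|^2,\qquad
R(\hat\mu_{\rm LS})-R(\hat\mu_{\rm B})=v^2\tau,
\end{equation}
where $\tau=v^2\tr\Sigma(v^2,\sigma^2)^{-1}\in(0,r]$. Finally, the \emph{realized variances} are
\[
\tilde\sigma_k^2=\|U_k'b_k\|^2/m_k\sim\sigma_k^2\chi^2_{m_k}/m_k .
\]
Throughout, $c$, $C$ and $m_0$ are positive absolute constants, and $c$ and $C$ may change from line to line.

\section{Finite-Sample Properties}\label{sec:main}

\subsection{Prediction}

\begin{thm}\label{thm:main}
Assume \eqref{model}, (A1), (A2) and $m\geq m_0$. Then, for all $\beta$, $\sigma^2$ and $v^2$,
\begin{equation}\label{main}
R(\hat\mu_{\rm E})-R(\hat\mu_{\rm B})\le C\,\frac{(\log m)^2}{m}\,\big\{R(\hat\mu_{\rm LS})-R(\hat\mu_{\rm B})\big\}.
\end{equation}
In particular, after enlarging $m_0$ if necessary, $R(\hat\mu_{\rm E})<R(\hat\mu_{\rm LS})$.
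\end{thm}

The ratio of the two risk differences is the relative savings loss of Efron and Morris~\cite{EM73}. Note that $q$ does not appear in \eqref{main}, so the same $m_0$ clusters serve for any number of estimated variances.

The case $q=1$ covers the empirical Bayes rule of Efron and Morris~\cite{EM75} and the REML version of the model of Fay and Herriot~\cite{FH}. Dividing each observation by its standard deviation gives the following corollary.

\begin{coro}
Let $x_i\mid\mu_i\sim N(\mu_i,d_i)$ and $\mu_i\sim N(z_i'\beta,\sigma^2)$ independently for $i=1,\dots,n$, with $\beta\in\mathbb R^p$ and arbitrary known $d_i>0$. If $n-p\ge m_0$, then the REML empirical Bayes estimator has smaller risk $\E\sum_i(\hat\mu_i-\mu_i)^2/d_i$ than $(x_i)$, for every $\beta$ and $\sigma^2$.
\end{coro}

The constant found in~\cite{CHI} has a design-free explanation. In the proof we show that, in every design satisfying (A1) with $m\geq3$,
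\begin{equation}\label{oracle}
\E\|\hat\mu(v^2,\tilde\sigma^2)-\hat\mu_{\rm B}\|^2\le\frac{2}{m-2}\,v^2\tau ,
\end{equation}
and $1-2/(m-2)=(m-4)/(m-2)$. The substance of Theorem~\ref{thm:main} is that REML does nearly as well as the unobservable $\tilde\sigma^2$.

\subsection{Estimation and confidence intervals}

For positive definite matrices, let
\[
d(A,S)=\log\det\{(A+S)/2\}-\tfrac12\log\det A-\tfrac12\log\det S .
\]
This is twice the Bhattacharyya distance between $N(0,A)$ and $N(0,S)$.

\begin{thm}\label{thm:track}
Under the assumptions of Theorem~\ref{thm:main}, suppose that all $\sigma_k^2$ are positive. Then
\begin{align}
\E\, d\{\Sigma(\hat v^2,\hat\sigma^2),\Sigma(v^2,\tilde\sigma^2)\}&\le C\frac{(\log m)^2}{m}\tau+Ce^{-c\nu},\label{track1}\\
\E\sum_{k=1}^q m_k\min\big\{(\hat\sigma_k^2/\tilde\sigma_k^2-1)^2,1\big\}&\le C\tau+Ce^{-c\nu}.\label{track2}
\end{align}
When $v^2$ is known, the terms $e^{-c\nu}$ are absent here and in Corollary~\ref{cor:ci}.
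\end{thm}

\begin{coro}\label{cor:ci}
Under the assumptions of Theorem~\ref{thm:track}, the probability that
\[
\big(m_k\hat\sigma_k^2/\chi^2_{m_k,1-\alpha/2},\ m_k\hat\sigma_k^2/\chi^2_{m_k,\alpha/2}\big)
\]
contains $\sigma_k^2$ differs from $1-\alpha$ by at most $C(\tau+e^{-c\nu})^{1/3}$.
\end{coro}

This is the interval proposed in~\cite{CHI}. To compare conditions, take $p=0$, a fixed $m\ge m_0$, and ratios $\sigma_k^2/v^2$ bounded away from zero. Suppose that the Gram matrix of the covariates in a cluster of size $n_i$ has smallest eigenvalue at least a constant times $n_i$. Then $\tau=O(q/\min_i n_i)$, so the interval is asymptotically valid if $q=o(\min_i n_i)$. In~\cite{CHI} the covariates are asymptotically orthogonal, $q=o(\min_i n_i^{1/2})$, and the number of nonzero variances is fixed. On the other hand, that result allows every $m$ and allows zero variances.

\section{Examples}\label{sec:ex}

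In all three examples, $v^2=1$ is known.

\begin{exa}[The order $1/m$ cannot be improved]\label{ex:sharp}
Let $p=0$, $q=1$, $m\geq3$ and $W'W=nI_m$. With $\chi=\|w\|^2/(1+n\sigma^2)\sim\chi^2_m$, the relative savings loss is
\[
\E\big[\{\min(m/\chi,\,1+n\sigma^2)-1\}^2\chi/m\big].
\]
It increases to $2/(m-2)$ as $n\sigma^2\to\infty$, in agreement with~\cite{CHI}. In particular, $m_0\geq4$.
\end{exa}

The next two examples use the known fact that mixed-model likelihoods can be unbounded when there is no noise; compare Demidenko and Massam~\cite{DM}. In each, a single very precise cluster takes control of the fit.

\begin{exa}[REML cannot be replaced by ML]
Take $h\ge3$ clusters with means $x_i=\beta+b_i+n_i^{-1/2}\epsilon_i$, where $n_2=\dots=n_h=1$ and $n_1\to\infty$. ML minimizes
\[
\sum_i\{(x_i-\beta)^2/(\theta+n_i^{-1})+\log(\theta+n_i^{-1})\}.
\]
At $(\beta,\theta)=(x_1,0)$ this tends to $-\infty$. All terms except $\log(\theta+n_1^{-1})$ are nonnegative, so the ML estimate of $\sigma^2$ tends to zero. The differences between the predictions for clusters $2,\dots,h$ then vanish. By Fatou's lemma the lower limit of the risk is at least $(h-2)\sigma^2$, whereas LS has risk $h$. Hence ML can be worse than LS by an arbitrary factor, for every $h$.
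\end{exa}

\begin{exa}[The covariance cannot be left unstructured]
Take $p=0$ and $h\geq3$ clusters with bivariate effects $b_i\sim N(0,\sigma^2I_2)$. Let the LS predictors be $x_i=b_i+n_i^{-1/2}\epsilon_i$, with $n_i$ as above. Fitting an unstructured covariance $D$ amounts to minimizing
\[
\sum_i\{x_i'(D+n_i^{-1}I)^{-1}x_i+\log\det(D+n_i^{-1}I)\}.
\]
At $D=x_1x_1'$ this tends to $-\infty$, so the smallest eigenvalue of $\hat D$ tends to zero. The predictions for $i\geq2$ vanish along its eigenvector. The lower limit of the risk is therefore at least $\E\lambda_{\min}(\sum_{i\ge2}b_ib_i')$, a positive multiple of $\sigma^2$, whereas LS has risk $2h$.
\end{exa}

\section{Discussion}\label{sec:disc}

A fixed number of clusters makes REML shrinkage safe in every design satisfying (A1) and (A2), although the variances are not consistently estimated. The results also bear on two extensions raised in~\cite{CHI}. Correlation among the covariates is harmless for prediction under a correct model, whereas an unstructured covariance for the random effects admits no design-free guarantee.

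We have not computed $m_0$, and the value produced by the proof would be far too large for practical use. It remains open whether the logarithm can be removed, and whether $2/(m-2)$ is the exact worst case when $v^2$ is known. Our results concern total prediction error and the global maximizer of the restricted likelihood. Nested factors violate (A1) and are not covered.

\appendix
\numberwithin{equation}{section}

\section{Auxiliary Lemmas}

Matrix inequalities are in the positive semidefinite order, and $\|\cdot\|_F$ is the Frobenius norm. Let $f(x)=\log\{(1+x)/(2\sqrt x)\}$. Then $d(A,S)=\sum_if(\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $S^{-1}A$, and
\begin{equation}\label{scalar}
\Big(\frac{x-1}{x+1}\Big)^2\le2f(x)\le\varphi(x),\qquad x+2+x^{-1}=4e^{2f(x)}.
\end{equation}
We use the theorem of Sra~\cite{Sra} that $\sqrt d$ is a metric. Define
\[
H(A,S)=w'\{A^{-1}+S^{-1}-4(A+S)^{-1}\}w .
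\]
Simultaneous diagonalization gives, with $x=(A^{-1}-S^{-1})w$,
\begin{equation}\label{H}
H(A,S)=x'(A^{-1}+S^{-1})^{-1}x=L(A)+L(S)-2L\Big(\frac{A+S}2\Big)+2d(A,S).
\end{equation}
If $A_0,K_k\geq0$, the Cauchy--Binet formula shows that $\det(A_0+\sum_k\theta_kK_k)$ is a polynomial with nonnegative coefficients, of degree at most $\rank K_k$ in $\theta_k$. Its logarithm is therefore convex in $(\log\theta_k)$. We refer to this as \emph{log-convexity}.

\begin{lem}\label{lem:matrix}
(i) If $A,S>0$ and $P\geq0$ has rank at most $M$, then
\[
\log\det(I+A^{-1}P)\le\log\det(I+S^{-1}P)+M\log4+2d(A,S).
\]
If also $P\le A$, then $\log\det(I+S^{-1}P)\le3M+2d(A,S)$.

(ii) If $S=\Sigma(1,\mathbf1)$ and $t\in[1/4,4]$, then
\[
\sum_km_k\min\{(\theta_k-1)^2,1\}\le C\big[d\{\Sigma(t,\theta),S\}+\tr S^{-1}\big].
\]
\end{lem}

In the next two lemmas, $\xi$ is a random vector with independent blocks. Each block is either standard normal or uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$, for some $n\ge m_0$ depending on the block. Note that $\E\xi\xi'=I$.

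\begin{lem}\label{lem:sphere}
Let $A$ be symmetric.
\begin{enumerate}
\item[(i)] If $0\le A<I$, then $\E e^{\xi'A\xi/2}\le\det(I-A)^{-1/2}$.
\item[(ii)] If $\|A\|\le1/8$, then $\E e^{\xi'A\xi-\tr A}\le e^{16\|A\|_F^2}$. Consequently $\mathrm{var}(\xi'A\xi)\le32\|A\|_F^2$ for every $A$.
\item[(iii)] If $A\geq0$, then $\E e^{-\xi'A\xi/2}\le C^{\rank A}\det(I+A)^{-1/16}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:max}
Let $w$ be a linear image of $\xi$ with covariance $S>0$, and put
\[
T(A)=L(S)-L(A)+\tfrac18\{d(A,S)+H(A,S)\}.
\]
Let $A(\theta)=A_0+\sum_{k\in J}\theta_kK_k$, where $A_0,K_k\geq0$ are fixed, each $K_k$ has rank at least $m\geq m_0$, and the ranks of the $K_k$ sum to $M$. There is an absolute constant $\lambda\in(0,1)$ such that
\[
\E\sup_{\theta\geq0,\ A(\theta)>0}e^{\lambda T\{A(\theta)\}}\le\exp(CM\log m/m).
\]
\end{lem}

We shall use the expansion, valid up to terms free of $A$,
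\begin{equation}\label{Texp}
T(A)=-\tfrac78w'A^{-1}w-\tfrac12w'(A+S)^{-1}w+\tfrac18\log\det(A+S)-\tfrac{17}{16}\log\det A .
\end{equation}

\section{Theoretical Proofs}

Write $\ell_m=(\log m)^2/m$. We first treat the problem conditional on the realized variances, normalized to one, with the error variance confined to a compact interval.

\begin{prop}\label{prop}
Let $m\geq m_0$ and $w=Wb+\epsilon$, where $b_k$ is uniform on the sphere of radius $\sqrt{m_k}$ in $\mathbb R^{m_k}$, $\epsilon\sim N(0,I_r)$, and all are independent. Put $S=\Sigma(1,\mathbf1)$ and $\tilde\tau=\tr S^{-1}$. Fix $t_0\in[1/2,2]$ and $\nu\geq r$. Let $(t,\theta)$ be a measurable minimizer of $L\{\Sigma(t,\theta)\}+\nu\varphi(t_0/t)$ over $[1/4,4]\times[0,\infty)^q$, and let $\Sigma=\Sigma(t,\theta)$. Then
\[
\E\big\{d(\Sigma,S)+\|t\Sigma^{-1}w-S^{-1}w\|^2\big\}\le C\tilde\tau\{\ell_m+(t_0-1)^2\}.
\]
The same holds if $t=t_0=1$ is fixed and only $\theta$ is optimized.
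\end{prop}

\subsection{Proof of Proposition \ref{prop}}

We separate a random set $J$ of exceptional components from the remaining, regular ones. The likelihood equations control the regular components, and Lemma~\ref{lem:max} controls $J$. The dependence of $J$ and of the fit on the data is paid for by relative entropy, as in the PAC-Bayesian method; see Catoni~\cite{Catoni}. Fix $\delta\le1/100$, to be chosen at the end. Only constants written $C_\delta$ depend on $\delta$, and we take $m\geq1/\delta$.

\medskip\noindent\emph{Step 1: notation.}
Subscripts $k$ and $kk$ denote blocks. For a positive vector $a$, let $V(a)=\{W'W+\mathrm{diag}(a_k^{-1}I_{m_k})\}^{-1}$. As a parallel sum, $V$ is increasing and concave in $a$. Moreover,
\begin{equation}\label{trace}
\sum_k\tr V(a)_{kk}/a_k=\tr\Sigma(1,a)^{-1}\le\tilde\tau\qquad\text{for }a\geq\mathbf1 .
\end{equation}
Put $\Theta=\mathrm{diag}(\theta_kI_{m_k})$, $B=V(\mathbf1)$, $D=\Sigma^{-1}-S^{-1}$, and
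\[
\hat V=\Theta-\Theta W'\Sigma^{-1}W\Theta,\quad U=\Theta W'\Sigma^{-1}-W'S^{-1},\quad u=Uw,\quad e=W'S^{-1}w-b .
\]
Second moments are as in the Gaussian case, so $\E ee'=B$ and $\E be'=-B$. The fitted effect is $\Theta W'\Sigma^{-1}w=b+e+u$. Multiplying the likelihood equation for $\theta_k$ by $\theta_k^2$ gives
\begin{equation}\label{fix}
m_k\theta_k=\|b_k+e_k+u_k\|^2+\tr\hat V_{kk},
\end{equation}
which also holds when $\theta_k=0$.

Let $\Sigma_-=\Sigma(1,\theta\wedge\mathbf1)$ and $\|x\|_-^2=x'\Sigma_-x$. Then $\Sigma_-\le S$ and $\Sigma_-\le4\Sigma$. Define
\begin{align*}
\rho&=d(\Sigma,S)+\|Dw\|_-^2+\nu(t-t_0)^2+(t-1)^2(\|S^{-1}w\|^2+\tilde\tau),\\
F&=\rho+\tilde\tau+\|e\|^2 .
\end{align*}
The quantity in the proposition is at most $C\rho$, and $\E F=\E\rho+2\tilde\tau$. Also $\E\rho<\infty$, because $\Sigma\geq I/4$ and $\log\det\Sigma\le L\{\Sigma(t_0,\mathbf1)\}$.

\medskip\noindent\emph{Step 2: the size of $u$.}
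Let $\Sigma_{(k)}=S$ if $\theta_k\le1$ and $\Sigma_{(k)}=\Sigma$ otherwise. For every vector $x$,
\begin{align}
WUx&=-tDx+(1-t)S^{-1}x,\label{WU}\\
(Ux)_k&=(\theta_k\wedge1)W_k'Dx+(\theta_k-1)W_k'\Sigma_{(k)}^{-1}x .\notag
\end{align}
With $\Delta_k=\min\{(\theta_k-1)^2,1\}$ and $h_k(x)=(\theta_k\vee1)\|W_k'\Sigma_{(k)}^{-1}x\|^2$, it follows that
\begin{equation}\label{Uk}
\|(Ux)_k\|^2/(\theta_k\vee1)\le2(\theta_k\wedge1)\|W_k'Dx\|^2+2\Delta_kh_k(x).
\end{equation}
We have $h_k(w)\le2m_k+2\|e_k\|^2$, by the definition of $e$ if $\theta_k\le1$ and by \eqref{fix} otherwise. Lemma~\ref{lem:matrix}(ii) now gives
\begin{equation}\label{coarse}
\sum_km_k\Delta_k+\sum_k\|u_k\|^2/(\theta_k\vee1)\le CF .
\end{equation}

\medskip\noindent\emph{Step 3: the exceptional set.}
Let $\bar a$ minimize $\log\det\Sigma(1,a)-\frac12\sum_km_k\log a_k$ over $a\geq\mathbf1$. This nonrandom point exists because $W$ is nonsingular. At $\bar a$,
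\begin{equation}\label{base}
\frac{\partial\log\det\Sigma(1,a)}{\partial\log a_k}=m_k-\frac{\tr V(\bar a)_{kk}}{\bar a_k}\geq\frac{m_k}2,
\end{equation}
with equality if $\bar a_k>1$. By \eqref{trace}, $\sum_{\bar a_k>1}m_k\le2\tilde\tau$.

Start with the set $J$ of those $k$ for which
\[
\bar a_k>1,\quad\text{or}\quad|\theta_k-1|>1/2,\quad\text{or}\quad\max(\|u_k\|^2,\|e_k\|^2)>\delta m_k .
\]
By \eqref{coarse}, the dimensions $m_k$ in this set sum to at most $C_\delta F$. Given $J$, put $a_k^+=m(\bar a_k\vee\theta_k)$ for $k\in J$ and $a_k^+=1$ otherwise, and let $V^+=V(a^+)$. As long as some $k\notin J$ has $\tr V^+_{kk}>\delta m_k$, add the smallest such $k$ to $J$ and update $a^+$.

Each addition lowers $1/a_k^+$ by at least $1/2$, and so raises $\log\det V^+$ by at least $\delta m_k/2$. The final $a^+$ is at most $2m$ times the initial one. For $a\geq\mathbf1$ and $x\geq0$, the derivative of $\log\det V(e^xa)$ in $x$ is at most $\tilde\tau$ by \eqref{trace}. The total increase is thus at most $\tilde\tau\log(2m)$. From now on $J$ is the final set. It satisfies
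\begin{equation}\label{M}
M:=\sum_{k\in J}m_k\le C_\delta F\log m,\qquad|J|\le M/m .
\end{equation}
We have $B\le V(\bar a)\le V^+$ and $\hat V\le4V^+$. We claim that
\begin{equation}\label{detect}
k\in J\iff\max(\tr V^+_{kk},\|u_k\|^2,\|e_k\|^2)>\delta m_k .
\end{equation}
Since $V^+$ only increases during the construction, only the first two initial criteria need checking. If $\bar a_k>1$, then $\tr V^+_{kk}\geq m_k/2$ by \eqref{base}. If the maximum is at most $\delta m_k$, then \eqref{fix} gives $|\theta_k-1|\le4\sqrt\delta+8\delta\le1/2$.

\medskip\noindent\emph{Step 4: the regular components.}
Put
\[
\rho_1=\sum_{k\notin J}m_k(\theta_k-1)^2\le r,\qquad G=\rho+\rho_1+F/m,
\]
and let $\|z\|_+^2=z'(V^+)^{-1}z=\|Wz\|^2+\sum_k\|z_k\|^2/a_k^+$. By \eqref{WU} and \eqref{Uk},
\begin{equation}\label{energy}
\|Ux\|_+^2\le C\Big\{\|Dx\|_-^2+(t-1)^2\|S^{-1}x\|^2+\sum_{k\notin J}\Delta_kh_k(x)+\frac1m\sum_{k\in J}\Delta_kh_k(x)\Big\}.
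\end{equation}
Taking $x=w$ and using \eqref{coarse} and \eqref{detect}, we obtain
\begin{equation}\label{fine}
\sum_{k\notin J}\|u_k\|^2\le\|u\|_+^2\le CG .
\end{equation}

Next we sum \eqref{energy} over all columns $x$ of the matrices $W_k$, $k\notin J$. These columns satisfy $\sum xx'\le2\Sigma_-$, and $\Sigma_-\le5(\Sigma^{-1}+S^{-1})^{-1}$. Hence, by \eqref{scalar},
\[
\sum_x\|Dx\|_-^2\le50\tr\big[\{D(\Sigma^{-1}+S^{-1})^{-1}\}^2\big]\le100\,d(\Sigma,S).
\]
Likewise $\sum_x\|S^{-1}x\|^2\le2\tilde\tau$, and $\sum_xh_k(x)\le8(\theta_k\vee1)\tr(W_k'\Sigma_{(k)}^{-1}W_k)\le8m_k$. Thus $\sum_x\|Ux\|_+^2\le CG$.

For a coordinate vector $z$ in a block $k\notin J$,
\[
(\hat V-B)z=(\theta_k-1)Bz-\theta_kUWz,\qquad\|Bz\|_+^2\le z'Bz\le1 .
\]
By the Cauchy--Schwarz inequality, $\{\tr(\hat V-B)_{kk}\}^2\le\tr V^+_{kk}\sum_z\|(\hat V-B)z\|_+^2$, where $z$ runs over block $k$. Therefore
\begin{equation}\label{trdiff}
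\sum_{k\notin J}\{\tr(\hat V-B)_{kk}\}^2/m_k\le C\delta G .
\end{equation}
Let $\psi_k=2b_k'e_k+\|e_k\|^2+\tr B_{kk}$. It has mean zero, and $\E\psi_k^2\le C\tr B_{kk}$ by Lemma~\ref{lem:sphere}(ii). Equation \eqref{fix} reads
\[
m_k(\theta_k-1)=\psi_k+2b_k'u_k+2e_k'u_k+\|u_k\|^2+\tr(\hat V-B)_{kk}.
\]
Together with \eqref{detect}, \eqref{fine} and \eqref{trdiff}, this gives
\begin{equation}\label{rho1}
\E\rho_1\le C\tilde\tau/m+C\delta\,\E G+C\,\E\sum_{k\notin J}(b_k'u_k)^2/m_k .
\end{equation}

\medskip\noindent\emph{Step 5: a randomized description of the fit.}
Let $\eta^2=1/(\delta\nu)\le1$ and $\kappa=1/(16\delta)$. Given $(b,\epsilon)$, draw
\[
\check t=te^{\eta\zeta+\eta^2/2},\qquad\check a_k=a_k^+Y_k,\qquad\check u\mid\check a\sim N(u,\kappa\check V),\quad\check V=V(\check a).
\]
Here $\zeta$ is standard normal, each $Y_k$ has density $2x^{-3}$ on $[1,\infty)$, and these variables are independent. Write $\check\E$ for expectation over the draws. Then $\check V\geq V^+$, and $\check\E\check V\le V(2a^+)\le2V^+$. If $t=1$ is fixed, we take $\check t=1$ and omit all terms involving $\eta$.

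We compare the conditional law of $\mathcal M=(\check t,\check a,\check u,J)$ with a nonrandom law $\Pi$. Under $\Pi$, the first three entries are drawn in the same way with $(t_0,\bar a,0)$ in place of $(t,a^+,u)$. Each $k$ is then placed in $J$ independently with probability
\[
\pi_k=\min\{1/2,\ (\|\check u_k\|^2+\tr\check V_{kk})/m_k\}.
\]
Let $\mathcal I$ be the expected Kullback--Leibler divergence of the conditional law from $\Pi$. The entropy inequality states that, for any function $\Phi(b,\epsilon,\mathcal M)$,
\begin{equation}\label{DV}
\E\Phi\le\mathcal I\quad\text{if }\E e^{\Phi}\le1\text{ for each fixed value of }\mathcal M .
\end{equation}
We show that
\begin{equation}\label{info}
\mathcal I\le C\delta\,\E G+C_\delta\ell_m\E F .
\end{equation}
By the chain rule, $\mathcal I$ is the expected sum of four contributions.

The contribution of $\check t$ is $\{\log(t/t_0)\}^2/(2\eta^2)\le C\delta\rho$. That of $\check u$ is at most $\|u\|_+^2/(2\kappa)\le C\delta G$.

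The contribution of $\check a$ is $2|J|\log m+2\sum_{k\in J}\log\{(\bar a_k\vee\theta_k)/\bar a_k\}$. Let $P=\sum_{k\in J}\theta_kW_kW_k'\le\Sigma$. Log-convexity, \eqref{base}, the inequality $\Sigma(1,\bar a)\geq S$ and Lemma~\ref{lem:matrix}(i) give
\[
\frac m2\sum_{k\in J}\log\frac{\bar a_k\vee\theta_k}{\bar a_k}\le\log\det\{I+\Sigma(1,\bar a)^{-1}P\}\le3M+2\rho .
\]
By \eqref{M}, this contribution is at most $C_\delta\ell_mF$.

The contribution of $J$ is at most $\check\E\{\sum_{k\in J}\log(1/\pi_k)+2\sum_{k\notin J}\pi_k\}$. By \eqref{trace} and \eqref{coarse},
\begin{equation}\label{pisum}
\check\E\sum_{k\notin J}(\|\check u_k\|^2+\tr\check V_{kk})/m_k\le C_\delta F/m .
\end{equation}
For $k\in J$ we consider the three cases in \eqref{detect}.
\begin{itemize}
\item If $\tr V^+_{kk}>\delta m_k$, then $\pi_k\geq\delta$.
\item Suppose that $\|u_k\|^2>\delta m_k$. The component of $\check u_k$ along $u_k$ is $\|u_k\|+\sqrt\kappa\,\omega\zeta_1$, where $\omega^2\le\tr\check V_{kk}$ and $\zeta_1$ is standard normal. The Cauchy--Schwarz inequality gives $\|u_k\|^2\le(1+\kappa\zeta_1^2)(\|\check u_k\|^2+\tr\check V_{kk})$. Hence $\check\E\log(1/\pi_k)\le\log\{(1+\kappa)/\delta\}$.
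\item For the last case, let $\beta_k=\tr B_{kk}/m_k\le1$. We always have $\pi_k\geq\beta_k/2$. Lemma~\ref{lem:sphere}(ii) gives $\E\|e_k\|^4\le C(\tr B_{kk})^2$, so $\Pr(\|e_k\|^2>\delta m_k)\le C_\delta\beta_k^2$. The expected total from this case is at most $C_\delta\sum_k\beta_k^2\log(2/\beta_k)\le C_\delta\tilde\tau/m$.
\end{itemize}
The first two cases contribute at most $C_\delta|J|$. This proves \eqref{info}.

\medskip\noindent\emph{Step 6: the last term of \eqref{rho1}.}
Let $z_k=\check u_k/\sqrt{m_k}$ if $k\notin J$ and $\|\check u_k\|^2\le m_k$, and let $z_k=0$ otherwise. By Lemma~\ref{lem:sphere}(i), \eqref{DV} applies to
\[
\Phi=\tfrac14\sum_k(b_k'z_k)^2-\tfrac12\sum_k\|z_k\|^2 .
\]
Fix the data and $k\notin J$. By symmetry, $|b_k'\check u_k|\geq|b_k'u_k|$ with probability at least $1/2$. Also $\check\E\|\check u_k\|^2\le(1+2\kappa)\delta m_k\le m_k/4$. Markov's inequality then gives $\check\E(b_k'z_k)^2\geq(b_k'u_k)^2/(4m_k)$. Using \eqref{pisum}, we get
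\[
\E\sum_{k\notin J}(b_k'u_k)^2/m_k\le16\,\mathcal I+C_\delta\E F/m .
\]
By \eqref{rho1} and \eqref{info},
\begin{equation}\label{rho1b}
\E\rho_1\le C\delta\,\E G+C_\delta\ell_m\E F .
\end{equation}

\medskip\noindent\emph{Step 7: the exceptional components.}
Let $\theta^J$ equal $\theta$ on $J$ and $1$ elsewhere, and put $\Sigma_J=\Sigma(t,\theta^J)$. The ratio of the two Gaussian likelihoods at $\theta^J$ and $\theta$ is the conditional mean, under $(t,\theta)$, of the ratio of the densities of the effects. Jensen's inequality, as in the EM algorithm~\cite{DLR}, and \eqref{fix} give
\[
L(\Sigma_J)-L(\Sigma)\le\sum_{k\notin J}m_k\varphi(\theta_k)\le C\rho_1 .
\]
The Bhattacharyya distance cannot increase under a common map, so $d(\Sigma,\Sigma_J)\le\sum_{k\notin J}m_kf(\theta_k)\le C\rho_1$. The midpoint of $\Sigma$ and $\Sigma_J$ has the form $\Sigma(t,\cdot)$. Optimality of $\theta$ and \eqref{H} therefore give $H(\Sigma,\Sigma_J)\le C\rho_1$. Since $\Sigma_-\le4\Sigma_J$, the triangle inequalities for $\sqrt d$ and $\|\cdot\|_-$ yield
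\begin{equation}\label{transfer}
d(\Sigma,S)+\|Dw\|_-^2\le C\{d(\Sigma_J,S)+H(\Sigma_J,S)+\rho_1\}.
\end{equation}
Comparing $(t,\theta)$ with $(t_0,\mathbf1)$ gives $L(\Sigma)+c\nu(t-t_0)^2\le L\{\Sigma(t_0,\mathbf1)\}$. Hence
\begin{equation}\label{basic}
\tfrac18\{d(\Sigma_J,S)+H(\Sigma_J,S)\}+c\nu(t-t_0)^2\le T(\Sigma_J)+C\rho_1+L\{\Sigma(t_0,\mathbf1)\}-L(S).
\end{equation}
Because $\E ww'=S$, the last difference has mean at most $C\tilde\tau(t_0-1)^2$.

For $A=\Sigma(t,\theta^J)$, the first three terms of \eqref{Texp} are convex in $1/t$, and $\log\det A$ is concave in $t$. Since $\check\E(1/\check t)=1/t$ and $\check\E\check t=te^{\eta^2}$,
\[
T(\Sigma_J)\le\check\E\,T\{\Sigma(\check t,\theta^J)\}+C\eta^2\tr\Sigma_J^{-1}.
\]
Deleting the components in $J$ from $S$ changes $S^{-1}$ by a matrix of rank at most $M$ and norm at most one. Thus $\tr\Sigma_J^{-1}\le4(\tilde\tau+M)$. For fixed $(\check t,J)$, Lemma~\ref{lem:max} applies to the supremum over $(\theta_k)_{k\in J}$. Applying \eqref{DV} to $\Phi=\lambda\sup T-CM\log m/m$, and using \eqref{M} and \eqref{info}, we find
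\begin{equation}\label{ET}
\E T(\Sigma_J)\le C\delta\,\E G+C_\delta\ell_m\E F .
\end{equation}

One term of $\rho$ remains. Let $\psi=\|S^{-1}w\|^2-\tilde\tau$, so that $\E\psi=0$ and $\E\psi^2\le C\tilde\tau$. Since $\tilde\tau\le\nu$ and $|t-t_0|\le4$,
\[
(t-1)^2(\|S^{-1}w\|^2+\tilde\tau)\le C\{\nu(t-t_0)^2+\psi^2/\nu\}+2(t_0-1)^2(\psi+2\tilde\tau).
\]
Combining this with \eqref{rho1b}--\eqref{ET} gives
\[
\E(\rho+\rho_1)\le(C\delta+C_\delta\ell_m)\,\E(\rho+\rho_1)+C_\delta\ell_m\tilde\tau+C\tilde\tau(t_0-1)^2 .
\]
Choose $\delta$ so that $C\delta\le1/4$, and then $m_0$ so that $C_\delta\ell_m\le1/4$ for $m\geq m_0$. The proposition follows.\qed

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:track}}

By scaling, take $v=1$. Written as an integral against the density of $(w,O_2'y)$, the left side of \eqref{main} is lower semicontinuous in $\sigma^2$ by Fatou's lemma. The right side is continuous. We may therefore assume that all $\sigma_k^2$ are positive.

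Put $S=\Sigma(1,\tilde\sigma^2)$, $\tilde\tau=\tr S^{-1}$ and $\Sigma_*=\Sigma(1,\sigma^2)$. The function
\[
\tr\Sigma(1,\theta)^{-1}=r-\tr\{W'W(W'W+\Theta^{-1})^{-1}\}
\]
is increasing and concave in $\Theta^{-1}$ and vanishes at $\Theta^{-1}=0$. As $\E\tilde\sigma_k^{-2}\le\sigma_k^{-2}m/(m-2)$, Jensen's inequality gives $\E\tilde\tau\le\tau m/(m-2)$. Moreover $\E(ww'\mid\tilde\sigma^2)=S$, so
\[
\E\|S^{-1}w-\Sigma_*^{-1}w\|^2=\E\tilde\tau-2\tau+\tau\le2\tau/(m-2).
\]
This is \eqref{oracle}.

Now condition on $\tilde\sigma^2$ and absorb $\tilde\sigma_k$ into $W_k$. Then $w$ has the law in Proposition~\ref{prop}, and $(t,\theta)=(\hat v^2,(\hat\sigma_k^2/\tilde\sigma_k^2))$. If $v^2$ is known, both theorems follow from the proposition, \eqref{pyth}, \eqref{oracle} and Lemma~\ref{lem:matrix}(ii).

Suppose that $v^2$ is unknown, and let $\mathcal E=\{s^2\in[1/2,2],\ t\in[1/4,4]\}$. Let $t_0$ be the point of $[1/2,2]$ nearest to $s^2$. On $\mathcal E$, REML minimizes the criterion of Proposition~\ref{prop}. Off $\mathcal E$, replace it by any measurable minimizer of that criterion. Applying the proposition conditionally on $O_2'y$, and using $\E(t_0-1)^2\le2/\nu\le2/m$, we obtain
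\begin{equation}\label{onE}
\E\big[\{d(\Sigma,S)+\|t\Sigma^{-1}w-S^{-1}w\|^2\}1_{\mathcal E}\big]\le C\ell_m\tilde\tau .
\end{equation}

For the complement, apply Lemma~\ref{lem:max} to the vector $(w,O_2'y)$, with $A_0=0$ and with all $q+1$ components, including the error. Here $M=2r+\nu\le3\nu$. The supremum $T_*$ of $T$ satisfies $\E e^{\lambda T_*}\le\exp(C\nu\log m/m)$. Optimality of REML gives
\[
d(\Sigma,S)+H(\Sigma,S)+\nu f(t)\le8T_* .
\]
By Markov's inequality and the chi-square tail bound, $\Pr(\mathcal E^c)\le Ce^{-c\nu}$ for $m\geq m_0$. By \eqref{scalar}, $t+1/t\le4e^{16T_*/m}$.

We also claim that
\begin{equation}\label{inv}
\|\Sigma^{-1}\|\le8\tilde\tau e^{16T_*/m}.
\end{equation}
If $\tilde\tau\geq1/2$, this follows from $\Sigma\geq tI$. Otherwise $(W'W)^{-1}\le2\tilde\tau I$. The pair $(\Sigma,S)$ is congruent to $(\Theta+t(W'W)^{-1},\,I+(W'W)^{-1})$. Restricting to the block with the smallest $\theta_k$ shows that at least $m$ eigenvalues of $S^{-1}\Sigma$ are at most $x=\min_k\theta_k+2t\tilde\tau$. Thus $1/x\le4e^{16T_*/m}$ by \eqref{scalar}. Since $\Sigma\geq xI/(2\tilde\tau)$, \eqref{inv} follows.

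From \eqref{H}, $\|(\Sigma^{-1}-S^{-1})w\|^2\le(\|\Sigma^{-1}\|+\tilde\tau)H(\Sigma,S)$. Therefore
\[
\|t\Sigma^{-1}w-S^{-1}w\|^2\le Ce^{CT_*/m}(\tilde\tau T_*+\|S^{-1}w\|^2).
\]
As $\E\|S^{-1}w\|^4\le C\tilde\tau^2$, H\"older's inequality bounds the expectation on $\mathcal E^c$ by
\[
C\tilde\tau(\E e^{\lambda T_*})^{1/4}\Pr(\mathcal E^c)^{1/4}\le C\tilde\tau e^{-c\nu}\le C\tilde\tau/m .
\]
Add \eqref{onE} and average over $\tilde\sigma^2$. With \eqref{oracle} and \eqref{pyth}, this proves Theorem~\ref{thm:main}.

Similarly $\E\{d(\Sigma,S)1_{\mathcal E^c}\}\le8\E(T_*1_{\mathcal E^c})\le Ce^{-c\nu}$, which gives \eqref{track1}. For \eqref{track2}, use Lemma~\ref{lem:matrix}(ii) and \eqref{onE} on $\mathcal E$, and bound the sum by $r\le\nu$ on $\mathcal E^c$.\qed

\subsection{Proof of Corollary \ref{cor:ci}}

With $\tilde\sigma_k^2$ in place of $\hat\sigma_k^2$, the coverage is exactly $1-\alpha$. The density of $\log\chi^2_{m_k}$ is at most $C\sqrt{m_k}$. For $0<x\le1$, the coverage error is therefore at most
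\[
Cx+\Pr(\sqrt{m_k}\,|\hat\sigma_k^2/\tilde\sigma_k^2-1|>x)\le Cx+C(\tau+e^{-c\nu})/x^2,
\]
by \eqref{track2}. Take $x=(\tau+e^{-c\nu})^{1/3}$. If this exceeds one, the claim is trivial.\qed

\section{Proofs of Auxiliary Lemmas}

\subsection{Proof of Lemma \ref{lem:matrix}}

(i) By congruence, assume that $S=I$. Let $P_1$ and $Q$ be the compressions of $P$ and $A^{-1}$ to the range of $P$. Then
\[
\det(I+A^{-1}P)=\det(I+P_1Q)\le\det\{I+P_1(I+Q)\}\le\det(I+P_1)\det(I+Q).
\]
Eigenvalue interlacing and \eqref{scalar} give $\log\det(I+Q)\le M\log4+2d(A,S)$. For the second claim, exchange $A$ and $S$ and use $\log\det(I+A^{-1}P)\le M\log2$.

(ii) Let $\mathcal N(A)=\min_Q\{\|A-Q\|_F^2+\rank Q\}$. It equals $\sum_i\min(s_i^2,1)$, where the $s_i$ are the singular values of $A$. Put $Y=S^{-1/2}W$ and $\Sigma=\Sigma(t,\theta)$. Then
\[
Y(\Theta-I)Y'=(S^{-1/2}\Sigma S^{-1/2}-I)-(t-1)S^{-1},
\]
so $\mathcal N\{Y(\Theta-I)Y'\}\le C\{d(\Sigma,S)+\tr S^{-1}\}$ by \eqref{scalar}. Since $YY'=I-S^{-1}$, at most $2\tr S^{-1}$ singular values of $Y$ are below $2^{-1/2}$. Raise them to $2^{-1/2}$ to obtain $Y_1$. Then
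\[
\mathcal N(\Theta-I)\le4\mathcal N\{Y_1(\Theta-I)Y_1'\}\le4\mathcal N\{Y(\Theta-I)Y'\}+16\tr S^{-1},
\]
which proves the claim.\qed

\subsection{Proof of Lemma \ref{lem:sphere}}

(i) For a spherical block in $\mathbb R^n$, the $2j$th moment of a linear form is the Gaussian moment times $n^j/\{n(n+2)\cdots(n+2j-2)\}\le1$. Hence $\E e^{x'\xi}\le e^{\|x\|^2/2}$. Integrate over $x\sim N(0,A)$.

(ii) By the Bakry--\'Emery criterion and tensorization, the law of $\xi$ satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(g^2)\le4\E\|\nabla g\|^2$; see~\cite[Chapter 5]{BGL}. By Bobkov and G\"otze~\cite[Theorem 2.1]{BG}, this implies $\E e^{g-\E g}\le\E e^{2\|\nabla g\|^2}$. For $g=\xi'A\xi$, part (i) bounds the right side by $\det(I-16A^2)^{-1/2}\le e^{16\|A\|_F^2}$. Scaling $A$ towards zero gives the variance bound.

(iii) A spherical block has characteristic function $\phi(x)=\Gamma(a+1)(2/z)^aJ_a(z)$, where $a=n/2-1$ and $z=\sqrt n\|x\|$. The first positive zero of the Bessel function $J_a$ exceeds $a$, and $|J_a|\le1$; see Watson~\cite{Watson}. For $z\le a$, the product formula for $J_a$ gives $0\le\phi(x)\le e^{-\|x\|^2/2}$. For $z>a$ and $n\geq m_0$, Stirling's formula gives $|\phi(x)|\le\{3a/(4z)\}^a$. In both cases,
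\[
|\phi(x)|\le(1+\|x\|^2/n)^{-n/8}=\E e^{-\gamma\|x\|^2/2},
\]
where $n\gamma/2$ has the gamma distribution with shape $n/8$. Stirling's formula also gives $\E\gamma^{-n/16}\le C^n$.

Let $\Lambda$ be diagonal, with independent entries $\gamma_k$ of this form on the spherical blocks and with $\gamma_k=1$ on the normal blocks. Integrating the characteristic function of $\xi$ over $x\sim N(0,A)$ gives
\[
\E e^{-\xi'A\xi/2}\le\E\det(I+A\Lambda)^{-1/2}\le\E\det(I+A\Lambda)^{-1/16}.
\]
By log-convexity, $\det(I+A\Lambda)\geq\det(I+A)\prod_k\gamma_k^{\alpha_k}$, where $\alpha_k=\tr\{A(I+A)^{-1}\}_{kk}$. Each $\alpha_k$ is at most the dimension of its block, so $\E\gamma_k^{-\alpha_k/16}\le C^{\alpha_k}$ by Jensen's inequality. Finally, $\sum_k\alpha_k\le\rank A$.\qed

\subsection{Proof of Lemma \ref{lem:max}}

\noindent\emph{A single matrix.} We first show that, for a small absolute $\lambda$ and every $A>0$,
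\begin{equation}\label{single}
\E\exp[\lambda\{T(A)+d(A,S)/8\}]\le1 .
\end{equation}
Let $x_i$ be the eigenvalues of $S^{1/2}A^{-1}S^{1/2}$, and let $z_i$ be the coordinates of $S^{-1/2}w$ in the corresponding eigenbasis. The $z_i$ are orthonormal linear forms in $\xi$. We have $T(A)+d(A,S)/8=\sum_i\{h(x_i)-a(x_i)z_i^2\}$, where
\[
h(x)=\log x+f(x)/4,\qquad a(x)=x-1-\frac{(x-1)^2}{8(x+1)}.
\]
From \eqref{scalar} and $\varphi(x)\geq(x-1)^2/\{2(x+1)\}$ we get
\[
a(x)-h(x)\geq\frac{(x-1)^2}{4(x+1)} .
\]
Also $|a(x)|\le2|x-1|$, and for $x\geq3$ we have $a(x)\geq x/2$ and $h(x)\le2\log x$.

We split the sum into three parts. By H\"older's inequality, it suffices to show that each part has exponential moment at most one at $3\lambda$.
\begin{itemize}
\item For $x_i\le\lambda^{-1/2}$, Lemma~\ref{lem:sphere}(ii) bounds the logarithm of the moment by $\sum_i\frac{(x_i-1)^2}{x_i+1}\{-3\lambda/4+576\lambda^2(x_i+1)\}$.
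\item For $\lambda^{-1/2}<x_i\le\lambda^{-2}$, lower $3\lambda a(x_i)$ to $\sqrt\lambda$. The same lemma gives the bound $\sum_i\{12\lambda\log(1/\lambda)-\sqrt\lambda+16\lambda\}$.
\item For $x_i>\lambda^{-2}$, lower $3\lambda a(x_i)$ to $\sqrt{x_i}/2$. Lemma~\ref{lem:sphere}(iii) gives the bound $\sum_i\{C+(6\lambda-1/32)\log x_i\}$.
\end{itemize}
All three bounds are nonpositive when $\lambda$ is small. This proves \eqref{single}, and also the lemma when $J$ is empty.

\medskip\noindent\emph{Rounding up.} Write $P(h)=\sum_{k\in J}h_kK_k$. Given a base matrix $Q>0$ and $h\geq0$, visit the indices in order. Let $h_k^\sharp\geq h_k$ be the smallest value for which adding $h_k^\sharp K_k$ to $Q_k=Q+\sum_{j<k}h_j^\sharp K_j$ raises the log-determinant by an integer. These $|J|$ nonnegative integers, together with $Q$, determine $h^\sharp$. Their sum is $\log\det\{I+Q^{-1}P(h^\sharp)\}$.

The excess $(h_k^\sharp-h_k)K_k$ raises the log-determinant of $Q_k+h_kK_k$ by less than one, and that of any larger matrix by no more. Adding the excesses in order gives
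\begin{equation}\label{round}
\log\det\{Q+P(h^\sharp)\}\le\log\det\{Q+P(h)\}+|J| .
\end{equation}

\medskip\noindent\emph{Discretization.} Fix $\theta$, and write $A=A(\theta)$ and $d=d(A,S)$. We approximate $A$ in three stages, each described by $|J|$ nonnegative integers.

First, round $\theta$ up from the base $S$ to obtain $\theta^\sharp$. By \eqref{round} and the second part of Lemma~\ref{lem:matrix}(i), the integers sum to at most $C(M+d)$. The first part of that lemma then gives
\[
\log\det A(\theta^\sharp)-\log\det A\le\log\det\{I+A^{-1}P(\theta^\sharp)\}\le C(M+d).
\]

Second, note that $\det A(\theta)$ is a sum of at most $\prod_k(1+\rank K_k)\le e^M$ nonnegative monomials. Let $c_\alpha\prod_k\theta_k^{\alpha_k}$ be the largest. It is at least $e^{-M}\det A$, and its value at $\theta^\sharp$ is at most $\det A(\theta^\sharp)$. Hence
\[
\sum_{k:\,\alpha_k\geq1}\log(\theta_k^\sharp/\theta_k)\le C(M+d).
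\]
If $\alpha_k\geq1$, put $j_k=1+\lfloor\log(\theta_k^\sharp/\theta_k)\rfloor$ and $\theta_k^\flat=e^{-j_k}\theta_k^\sharp\in[\theta_k/e,\theta_k]$. Otherwise put $j_k=0$ and $\theta_k^\flat=0$. Then $\sum_kj_k\le C(M+d)$. The same monomial shows that $\det A(\theta^\flat)\geq e^{-2M}\det A$.

Third, round $\theta-\theta^\flat$ up from the base $A(\theta^\flat)$. By \eqref{round}, the integers sum to at most $2M+|J|$.

The resulting matrix $A_n$ depends on $\theta$ only through the list $n$ of $3|J|$ integers. It satisfies
\[
A\le A_n,\qquad\log\det A_n\le\log\det A+|J|,\qquad\|n\|_1\le C_1(M+d),
\]
where $C_1$ is absolute.

\medskip\noindent\emph{Summation.} The first three terms of \eqref{Texp} increase with $A$, so $T(A)\le T(A_n)+2|J|$. Also $d\le d(A_n,S)+|J|/2$. For $m\geq8C_1/\lambda$, it follows that
\[
\lambda T(A)\le\lambda\{T(A_n)+d(A_n,S)/8\}+3|J|+(C_1M-\|n\|_1)/m .
\]
Bound the supremum by the sum over all lists $n$ that arise, and apply \eqref{single}. Since $\sum_ne^{-\|n\|_1/m}\le(m+1)^{3|J|}$ and $|J|\le M/m$, the lemma follows.\qed

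\end{document}
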